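\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newtheorem{theorem}{Theorem}

\begin{document}
\baselineskip=18pt

\begin{center}
{\Large\bf A SHORT PROOF OF THE KABAILA--GIRI BOUND FOR CONFIDENCE INTERVALS
THAT UTILIZE UNCERTAIN PRIOR INFORMATION\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Summary}
\end{center}

\noindent In a normal linear regression with $m$ residual degrees of freedom, a
confidence interval is wanted for a linear parameter $\theta$. A second linear
parameter $\tau$ is believed, but not known, to be zero. Kabaila \& Giri (2013)
proved that, when the least squares estimators of $\theta$ and $\tau$ are
uncorrelated, the proportion of expected length that their intervals can save by
using this belief tends to 0 as $m \rightarrow \infty$. Their proof rests on
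compromise decision theory. We obtain the theorem from one application of Jensen's
inequality. The proportion saved is less than $1-z/t(m)$, where $z$ and $t(m)$ are
the usual normal and Student critical values. This bound holds at every value of
$\tau$, and the interval need not revert to the standard one when the data conflict
with the belief.

\bigskip

\begin{center}
{\bf 1. Introduction}
\end{center}

A frequentist procedure can be designed to do especially well where prior
information places the parameters, while remaining safe elsewhere. Hodges \&
Lehmann (1952) and Kempthorne (1988) formulate this aim in decision-theoretic terms,
and Pratt (1961) studies confidence intervals that are short at a favoured parameter
value. Kabaila \& Giri (2009) construct intervals of this general kind for linear
regression. Our subject is a limit on what those intervals can achieve.

The model is
$\boldsymbol{Y}=\boldsymbol{X}\boldsymbol{\beta}+\boldsymbol{\varepsilon}$, with
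$\boldsymbol{\varepsilon}\sim N(\boldsymbol{0},\sigma^2 I_n)$. The $n\times p$
matrix $\boldsymbol{X}$ is known and has rank $p$, the parameters
$\boldsymbol{\beta}$ and $\sigma>0$ are unknown, and $m=n-p\ge 1$. Given linearly
independent vectors $\boldsymbol{a}$ and $\boldsymbol{c}$ and a number $t$, put
$\theta=\boldsymbol{a}^T\boldsymbol{\beta}$ and
$\tau=\boldsymbol{c}^T\boldsymbol{\beta}-t$. Write $\hat\Theta$ and $\hat\tau$ for
their least squares estimators. The uncertain prior information is that $\tau=0$.

The main theoretical result of Kabaila \& Giri (2013) is their Theorem 3 (we use the
numbering of the arXiv version). It says that, for
$\text{Corr}(\hat\Theta,\hat\tau)=0$, the largest possible relative saving in
expected length at $\tau=0$ vanishes as $m\rightarrow\infty$. Their proof starts
from integral formulas for coverage and length derived in two earlier papers. It
explicitly minimizes a weighted sum of these two risks, with a weight tuned to $m$,
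applies a bound of Kabaila \& Tuck (2008), and examines the minimizer and the weight
in the limit. Four lemmas are used on the way. The method was developed further by
Kabaila \& Kong (2016) and applied by Kabaila \& Wijethunga (2019). We know of no
other proof of the theorem.

None of these ingredients is needed. When the correlation is zero, the half-width of
the interval is independent of $\hat\Theta$. The conditional coverage probability is
a concave function of the half-width, so a random half-width covers no more often
than a constant one with the same mean. On average, therefore, the interval is at
least as long as the usual interval for known $\sigma$. The standard Student
interval attains that length in the limit.

This use of concavity is a familiar device, and we do not claim it as new. Portnoy
(2017) uses Jensen's inequality to simplify randomized confidence intervals. The
chain of inequalities \eqref{jensen} below appears, for Gaussian prediction
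intervals, in Choi (2026, Appendix A.3). Our contribution is the observation that it
yields the whole of the Kabaila--Giri theorem.

Section 2 describes the intervals. Section 3 states the result, as Theorem 1,
followed by a refinement. The proof of Theorem 1 is complete in Appendix A and makes
no use of the other appendices.

\medskip

\begin{center}
{\bf 2. Description of the confidence intervals}
\end{center}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the $N(0,1)$ distribution function, and let $z$
and $t(m)$ be the $1-\alpha/2$ quantiles of $N(0,1)$ and $t_m$, respectively. Put
$v_{11}=\text{Var}(\hat\Theta)/\sigma^2$, $v_{22}=\text{Var}(\hat\tau)/\sigma^2$,
$\rho=\text{Corr}(\hat\Theta,\hat\tau)$ and $\gamma=\tau/(\sigma\sqrt{v_{22}})$.
With $\hat\sigma^2$ denoting the residual mean square, the standard interval is
$I=[\hat\Theta\pm t(m)\sqrt{v_{11}}\,\hat\sigma]$. The intervals of Kabaila \& Giri
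(2009) have the form
\begin{equation*}
J(b,s)=\left[\hat\Theta-\sqrt{v_{11}}\,\hat\sigma\,
b\!\left(\frac{\hat\tau}{\hat\sigma\sqrt{v_{22}}}\right)\ \pm\
\sqrt{v_{11}}\,\hat\sigma\,
s\!\left(\frac{|\hat\tau|}{\hat\sigma\sqrt{v_{22}}}\right)\right],
\end{equation*}
where $b:\mathbb{R}\rightarrow\mathbb{R}$ and $s:[0,\infty)\rightarrow(0,\infty)$
are measurable and $b$ is odd. We write $c(\gamma;b,s,\rho)$ for the coverage
probability of $J(b,s)$. Its scaled expected length $e(\gamma;s)$ is its expected
length divided by that of $I$.

For a given $d>0$, let ${\cal S}$ be the class of those $s$ that equal $t(m)$ on
$[d,\infty)$. For $\rho=0$ and $b\equiv0$, the members of this class that give valid
confidence intervals form the set
\begin{equation*}
\tilde{\cal S}=\big\{s\in{\cal S}:\ c(\gamma;0,s,0)\ge1-\alpha
\text{ for all }\gamma\big\}.
\end{equation*}

\medskip

\begin{center}
{\bf 3. Performance bounds for Corr$\boldsymbol{(\hat\Theta,\hat\tau)=0}$}
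\end{center}

The last assertion of the following theorem is Theorem 3 of Kabaila \& Giri (2013),
with an explicit sequence $\{\eta_m\}$ that does not involve $d$.

\begin{theorem}
Let $\rho=0$ and $b\equiv0$, and put $\eta_m=1-z/t(m)$. For every measurable
$s:[0,\infty)\rightarrow(0,\infty)$ and every $\gamma\in\mathbb{R}$,
\begin{equation}
\label{main}
c(\gamma;0,s,0)\ge1-\alpha\quad\text{implies}\quad e(\gamma;s)>1-\eta_m.
\end{equation}
In particular,
\begin{equation*}
\inf_{s\in\tilde{\cal S}}e(0;s)\ge1-\eta_{n-p},
\end{equation*}
and the numbers $\eta_m$ are positive and tend to 0 as $m\rightarrow\infty$.
\end{theorem}

\noindent Appendix A contains the proof. As an illustration, for $1-\alpha=0.95$ and
$m=200$ no choice of $s$ and $d$ saves more than $0.61\%$ of the expected length.

Kabaila \& Giri (2013) attribute any gain at $\rho=0$ to better estimation of
$\sigma^2$. Repeating our argument with a Student distribution in place of the normal
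makes this explanation precise: correct prior information is worth at most one extra
residual degree of freedom. Let $\mu_m$ be the mean of $\sqrt{Q/m}$ for
$Q\sim\chi^2_m$.

\begin{theorem}
Let $\rho=0$ and $b\equiv0$. Every measurable $s:[0,\infty)\rightarrow(0,\infty)$
with $c(0;0,s,0)\ge1-\alpha$ satisfies
\begin{equation}
\label{pooled}
e(0;s)\ge\frac{t(m+1)\,\mu_{m+1}}{t(m)\,\mu_m}.
\end{equation}
Equality holds for $s(x)=t(m+1)\sqrt{(m+x^2)/(m+1)}$.
\end{theorem}

\noindent Appendix B contains the proof. The function giving equality corresponds to
the Student interval for the model with $\tau=0$, and lies outside ${\cal S}$. For
$1-\alpha=0.95$, the right-hand side of \eqref{pooled} is already $0.990$ at $m=10$.

\medskip

\begin{center}
{\bf 4. Remarks}
\end{center}

\noindent {\sl Remark 4.1} \ \ Both lower bounds remain true for arbitrary $b$. In
the notation of Appendix A, put $B=W\,b(H/W)$. Given $(H,W)$, the interval $J(b,s)$
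covers $\theta$ with probability $\Phi(B+L)-\Phi(B-L)$. The derivative of this
expression in $B$ has the sign of $-B$, so it is largest at $B=0$. Hence
$c(\gamma;b,s,0)\le c(\gamma;0,s,0)$, while the length does not depend on $b$. This
comparison is Theorem 1 of Kabaila \& Giri (2013), who use the same property of
$\Phi$.

\medskip

\noindent {\sl Remark 4.2} \ \ Appendix A uses nothing about the half-width except
that it is independent of $\hat\Theta$. So \eqref{main} also applies to the intervals
of Kabaila \& Tissera (2013), where $\tau$ is a vector whose estimator is
uncorrelated with $\hat\Theta$. The bound is the same for every dimension of $\tau$.

\medskip

\noindent {\sl Remark 4.3} \ \ The statement of Kabaila \& Giri (2013) leaves the
sequence $\{\eta_m\}$ unspecified, but their proof produces a particular one, which
depends on $d$ and differs from ours. Appendix C recovers that sequence from a
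tangent line inequality, so the numerical content of their proof is also retained.

\medskip

\begin{center}
{\bf 5. Conclusion}
\end{center}

For uncorrelated $\hat\Theta$ and $\hat\tau$, no valid interval $J(b,s)$ is shorter
on average than the usual interval for known $\sigma$. This consequence of Jensen's
inequality gives the Kabaila--Giri theorem, uniformly in $d$ and $\gamma$.

\bigskip

\begin{center}
{\bf Appendix A: Proof of Theorem 1}
\end{center}

Put
\begin{equation*}
G=\frac{\hat\Theta-\theta}{\sigma\sqrt{v_{11}}},\qquad
H=\frac{\hat\tau}{\sigma\sqrt{v_{22}}},\qquad
W=\frac{\hat\sigma}{\sigma},\qquad L=W\,s(|H|/W).
\end{equation*}
By definition, $J(0,s)$ covers $\theta$ exactly when $|G|\le L$, and
$e(\gamma;s)=E(L)/\big(t(m)E(W)\big)$. The pair $(G,H)$ is bivariate normal with
correlation 0 and is independent of $W$. Hence $G\sim N(0,1)$ is independent of $L$.

Suppose that $c(\gamma;0,s,0)\ge1-\alpha$. We may assume that $E(L)<\infty$, since
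otherwise $e(\gamma;s)=\infty$. The normal density decreases on $[0,\infty)$, so
$\Phi$ is concave there. Conditioning on $L$ and applying Jensen's inequality, we get
\begin{equation}
\label{jensen}
1-\alpha\ \le\ P(|G|\le L)\ =\ E\big(2\Phi(L)-1\big)\ \le\ 2\Phi\big(E(L)\big)-1.
\end{equation}
Thus $E(L)\ge z$. Also $E(W)<1$, because $E(W^2)=1$ and $W$ is not constant.
Therefore $e(\gamma;s)>z/t(m)=1-\eta_m$, which proves \eqref{main}. The case
$\gamma=0$ gives the bound on the infimum.

The standard interval, $s\equiv t(m)$, has coverage $1-\alpha$ and $e(\gamma;s)=1$,
so \eqref{main} shows that $\eta_m>0$. Finally, $t_m$ converges in distribution to
$N(0,1)$ and $\Phi$ is strictly increasing. Hence $t(m)\rightarrow z$ and
$\eta_m\rightarrow0$. \hfill$\square$

\bigskip

\begin{center}
{\bf Appendix B: Proof of Theorem 2}
\end{center}

Keep the notation of Appendix A and take $\gamma=0$. Then $L=RU$, where
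\begin{equation*}
V=\frac{|H|}{W},\qquad R=\sqrt{\frac{mW^2+H^2}{m+1}},\qquad
U=s(V)\sqrt{\frac{m+1}{m+V^2}}.
\end{equation*}
Here $\sigma^2R^2$ is the pooled variance estimator, which Kabaila \& Tissera (2013,
Section 2) use to motivate their intervals. The variables $mW^2$ and $H^2$ are
independent, with distributions $\chi^2_m$ and $\chi^2_1$. By a standard property of
chi-squared variables, their sum is $\chi^2_{m+1}$ and is independent of their ratio.
So $G$, $R$ and $U$ are independent, $G/R\sim t_{m+1}$ and $E(R)=\mu_{m+1}$. With $F$
denoting the $t_{m+1}$ distribution function, it follows that
\begin{equation}
\label{polar}
c(0;0,s,0)=E\big(2F(U)-1\big),\qquad
e(0;s)=\frac{\mu_{m+1}\,E(U)}{t(m)\,\mu_m}.
\end{equation}
Since $F$ is concave on $[0,\infty)$, the argument in \eqref{jensen} gives
$E(U)\ge t(m+1)$, and \eqref{pooled} follows. For the function $s$ named in the
theorem, $U\equiv t(m+1)$. By \eqref{polar}, its coverage at $\gamma=0$ is $1-\alpha$
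and it attains the bound. \hfill$\square$

\bigskip

\begin{center}
{\bf Appendix C: The sequence mentioned in Remark 4.3}
\end{center}

Let $s^*\in{\cal S}$ equal $t(m)\sqrt{1+x^2/m}$ for $x<d$, and put
\begin{equation*}
\nu_m=c(0;0,s^*,0)-(1-\alpha),\qquad
\kappa_m=\sqrt{\frac{\pi}{2}}\,
\frac{\big(1+t(m)^2/m\big)^{(m+2)/2}}{t(m)\,\mu_m}.
\end{equation*}
The sequence obtained by Kabaila \& Giri (2013) is $\{\kappa_m\nu_m\}$, where they
write $(1-\lambda(m))/\lambda(m)$ for $\kappa_m$.

Take $\gamma=0$ and $s\in\tilde{\cal S}$. Let $U$ and $U^*$ correspond to $s$ and
$s^*$ as in Appendix B, and put $u=t(m)\sqrt{(m+1)/m}$. Then $U^*=u$ when $V<d$, and
$U^*=U$ when $V\ge d$. The concavity of $F$ gives, in both cases,
\begin{equation}
\label{tangent}
2F(U)-2F(U^*)\le2F'(u)\,(U-U^*).
\end{equation}
From $F(x)=E\big(\Phi(xR)\big)$ we get $F'(0)=\mu_{m+1}/\sqrt{2\pi}$. The density
$F'(x)$ is proportional to $\big(1+x^2/(m+1)\big)^{-(m+2)/2}$, so
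$2F'(u)=\mu_{m+1}/\big(\kappa_m\,t(m)\,\mu_m\big)$. Taking expectations in
\eqref{tangent} and using \eqref{polar}, we find that
$-\nu_m\le\big(e(0;s)-e(0;s^*)\big)/\kappa_m$. Since $s^*\ge t(m)$, we have
$e(0;s^*)\ge1$. Hence $e(0;s)\ge1-\kappa_m\nu_m$. \hfill$\square$

\bigskip

\begin{center}
{\large\sl References}
\end{center}

\rf CHOI, S. (2026). Conformal prediction with stable measurement mechanisms.
arXiv:2610.34204.

\rf HODGES, J.L. \& LEHMANN, E.L. (1952). The use of previous experience in reaching
statistical decisions. {\sl Annals of Mathematical Statistics} {\bf 23}, 396--407.

\rf KABAILA, P. \& GIRI, K. (2009). Confidence intervals in regression utilizing
prior information. {\sl Journal of Statistical Planning and Inference} {\bf 139},
3419--3429.

\rf KABAILA, P. \& GIRI, K. (2013). Further properties of frequentist confidence
intervals in regression that utilize uncertain prior information. {\sl Australian \&
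New Zealand Journal of Statistics} {\bf 55}, 259--270. arXiv:1111.2113.

\rf KABAILA, P. \& KONG, Y. (2016). Lower bounds on integrated risk, subject to
inequality constraints. {\sl Australian \& New Zealand Journal of Statistics}
{\bf 58}, 293--315.

\rf KABAILA, P. \& TISSERA, D. (2013). On confidence intervals in regression that
utilize uncertain prior information about a vector parameter. arXiv:1303.6744.

\rf KABAILA, P. \& TUCK, J. (2008). Confidence intervals utilizing prior information
in the Behrens-Fisher problem. {\sl Australian \& New Zealand Journal of Statistics}
{\bf 50}, 309--328.

\rf KABAILA, P. \& WIJETHUNGA, C. (2019). Confidence intervals centred on bootstrap
smoothed estimators: an impossibility result. arXiv:1910.09695.

\rf KEMPTHORNE, P.J. (1988). Controlling risks under different loss functions: the
compromise decision problem. {\sl Annals of Statistics} {\bf 16}, 1594--1608.

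\rf PORTNOY, S. (2017). Some theorems on optimality of a single observation
confidence interval for the mean of a normal distribution. arXiv:1702.05545.

\rf PRATT, J.W. (1961). Length of confidence intervals. {\sl Journal of the American
Statistical Association} {\bf 56}, 549--567.

\end{document}
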